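# Sharp convergence thresholds for the generalized Post-Widder formula with application to Lévy mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Post-Widder formula of Belomestny, Mai and Schoenmakers inverts a Laplace transform given on a curve $y+ic(y)$. It was stated to converge for every continuous density whenever $c(y)=o(y)$. We show that this is false and determine, for continuous $c(y)=o(y)$, how far the curve may leave the real axis. The formula converges for all continuous densities if and only if $c(y)=O(\sqrt y)$, and for all smooth densities if and only if $c(y)=O(\sqrt{y\log y})$. Our main result is that it converges locally uniformly for at least one compactly supported density if and only if $\int_1^\infty \sup_{v\ge y}|c(v)/v|\,dy/y<\infty$. For $|c(y)|\sim Ay^\rho$ with $1/2<\rho<1$ we find the critical Gevrey order and type. For densities with a bounded $r$th derivative, we also find the asymptotically smallest error attainable from finitely many exact values and consecutive derivatives on the curve. The results are applied to mixtures of Lévy processes.

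*Keywords:* Laplace transform, Post-Widder formula, quasi-analyticity, Gevrey classes, optimal recovery, variance-mean mixtures.

## 1 Introduction

For a probability density $p$ on $[0,\infty)$ write
$$\mathcal L(z)=\int_0^\infty e^{-zs}p(s)\,ds,\qquad \operatorname{Re}z>0 .$$
The classical Post-Widder formula [17] recovers $p(x)$ from derivatives of $\mathcal L$ at the real points $N/x$. In variance-mean mixture models the data give access to $\mathcal L$ along a curve
$$\ell=\{g(y)=y+ic(y):\ y>0\}$$
instead. Throughout this paper, $c:[0,\infty)\to\mathbb R$ is continuous and $c(y)=o(y)$ as $y\to\infty$. For such data Belomestny, Mai and Schoenmakers [1] introduced the approximations
$$p_N(x)=\frac{(-1)^N}{N!}\,g(N/x)^{N+1}\,\mathcal L^{(N)}(g(N/x)),\qquad x>0. \tag{1.1}$$
Corollary 2.4 of [1] asserts that $p_N(x)\to p(x)$ for every continuous density. Under the further assumption $c(y)=O(\sqrt y)$, that paper obtains the rate $N^{-1/2}$ for Lipschitz densities, and the rate $N^{-1}$ for $\operatorname{Re}p_N$ when $p'$ is Lipschitz.

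We ask how much these results can be improved. The assumption $c(y)=O(\sqrt y)$ turns out to be necessary, both for the rate $N^{-1/2}$ and for the corollary. The corollary is therefore false as stated. This does not affect the results of [1] that assume $c(y)=O(\sqrt y)$.

Steeper curves require smoother densities, and eventually they require a unique continuation property. Our main theorem locates this transition exactly, with no monotonicity assumption on $c$. For example, if $c(y)=y/\log^2(2+y)$, then (1.1) converges locally uniformly for some compactly supported densities. If $c(y)=y/\log(2+y)$, it does so for none.

These obstructions belong to the formula and not to the data. By also using the derivatives of order below $N$ at one point of $\ell$, one can reach the error $O(N^{-r})$ for densities with a bounded $r$th derivative, on every curve considered here. We prove a matching lower bound, including the constant.

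Inversion from a curve has also been studied through the Mellin transform [2, 3]. We know of no earlier determination of the curves on which (1.1) is valid. The closest phenomena are the convergence of Bernstein polynomials in the complex plane [12, Ch. 4] and the description of Gevrey regularity by FBI transforms [6]. The integral in our main theorem is of the kind found in the theory of quasi-analytic classes [11]. Its proof uses Ingham's construction [9] and a version of Beurling's minimum principle [5]. Faster variants of the real formula are known, by extrapolation [15] or by Laguerre expansion [16]. Our optimal method is a filtered expansion of the latter kind, and the lower bound borrows the use of Blaschke products from Müntz-Jackson theory [13].

Section 2 states the results on inversion, Section 3 applies them to mixtures, and Section 4 contains the proofs.

## 2 Post-Widder inversion on a curve

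### 2.1 Kernel and multiplier estimates

Put
$$\theta(y)=\frac{|c(y)|}{y},\qquad k_N(s,z)=\frac{z^{N+1}s^Ne^{-zs}}{N!},\qquad S_Nf(z)=\int_0^\infty k_N(s,z)f(s)\,ds .$$
Then $p_N(x)=S_Np(g(N/x))$, and we use this as the definition of $p_N$ for any integrable $p$. The kernel has integral one, but
$$D_N:=\int_0^\infty|k_N(s,g(y))|\,ds=(1+\theta(y)^2)^{(N+1)/2}. \tag{2.1}$$
The argument for Corollary 2.4 of [1] needs $D_N$ to stay bounded when $y=N/x$, and this is the step that fails. The kernel does localize on every curve.

**Proposition 2.1.** *Given $\delta,b>0$, there is $\beta>0$ such that for all large $y$,*
$$|k_N(s,g(y))|\le e^{-\beta(y+N+ys)}\quad\text{whenever } |s-N/y|\ge\delta,\ \ \min(s,N/y)\le b .$$

Thus a bounded or integrable function that vanishes near $x$ contributes an exponentially small amount to $p_N(x)$. Write $\hat f(\xi)=\int e^{-i\xi s}f(s)\,ds$ and
$$\Omega(\xi)=\sup_{y\ge1}\frac{(|c(y)\xi|-\xi^2/2)_+}{y}.$$

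**Proposition 2.2.** *Suppose that near $a>0$ the density $p$ coincides with a continuous $f\in L^1(\mathbb R)$, and that $\int|\hat f|e^{b\Omega}\,d\xi<\infty$ for some $b>a$. Then $p_N\to p$ uniformly near $a$.*

### 2.2 Convergence analysis

We begin with convergence on whole smoothness classes.

**Theorem 2.3.**

(i) *The following are equivalent:*

- (a) $c(y)=O(\sqrt y)$ *as* $y\to\infty$;
- (b) $p_N(x)\to p(x)$ *for every continuous density and every* $x>0$;
- (c) $p_N(x)-p(x)=O(N^{-1/2})$ *for every Lipschitz density and every* $x>0$.

(ii) *We have $p_N(x)\to p(x)$ for every $C^\infty$ density and every $x>0$ if and only if $c(y)=O(\sqrt{y\log y})$ as $y\to\infty$.*

*Both parts remain true for $\operatorname{Re}p_N$, and the counterexamples can be chosen with compact support.*

We say that $\operatorname{Re}p_N$ is *bounded near* $a$ if $\sup_N\sup_{|x-a|\le\delta}|\operatorname{Re}p_N(x)|<\infty$ for some $\delta>0$. For $0<\nu<1$, let $\tau_\nu(p,a)$ be the supremum of all $\tau\ge0$ such that $p$ coincides near $a$ with some $f\in L^1(\mathbb R)$ satisfying $\hat f(\xi)=O(e^{-\tau|\xi|^\nu})$. This number is positive exactly when $p$ is of Gevrey order $1/\nu$ near $a$ [14].

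**Theorem 2.4.** *Let $|c(y)|\sim Ay^\rho$ with $A>0$ and $1/2<\rho<1$. Put*
$$\nu=2-\frac1\rho,\qquad \kappa=\frac{\rho}{2(1-\rho)}\,\bigl(2A(1-\rho)\bigr)^{1/\rho}.$$
*Let $p$ be a continuous density and $a>0$. If $\tau_\nu(p,a)>\kappa a$, then $p_N\to p$ uniformly near $a$. If $\tau_\nu(p,a)<\kappa a$, then $\operatorname{Re}p_N$ is not bounded near $a$.*

Each $p_N$ is continuous. By Baire's theorem, if $p$ is nowhere of Gevrey order $1/\nu$ in an interval, then $\operatorname{Re}p_N(x)$ is unbounded for a residual set of $x$ in that interval.

We come to the main result. Call $a>0$ an *edge point* of $p$ if $a$ belongs to the essential support of $p$, and $p$ vanishes almost everywhere on $(a-\varepsilon,a)$ or on $(a,a+\varepsilon)$ for some $\varepsilon>0$. Put
$$\theta^*(y)=\sup_{v\ge y}\theta(v),\qquad I(c)=\int_1^\infty\theta^*(y)\,\frac{dy}{y}.$$

**Theorem 2.5.**

(i) *If $I(c)<\infty$, then every nondegenerate compact interval in $(0,\infty)$ contains the support of a $C^\infty$ density for which $p_N\to p$ locally uniformly on $(0,\infty)$.*

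(ii) *If $I(c)=\infty$, $p$ is real and integrable, and $a$ is an edge point of $p$, then $\operatorname{Re}p_N$ is not bounded near $a$.*

*In particular, (1.1) converges locally uniformly on $(0,\infty)$ for some compactly supported density if and only if $I(c)<\infty$.*

Applied to a difference, part (ii) is a unique continuation theorem. If $I(c)=\infty$, two densities whose approximations are locally bounded on an open interval, and which agree on a subinterval, agree almost everywhere on the whole interval.

The supremum in $\theta^*$ matters. A curve that is real except for arbitrarily narrow excursions of height $y_l/\log y_l$ at $y_l=\exp(2^l)$ has $I(c)=\infty$. Note also that (ii) concerns bounds on a neighbourhood. It does not assert divergence at any prescribed point.

### 2.3 Optimal rates from finitely many derivatives

For an integer $r\ge1$ and $L>0$, let $\mathcal P_r(L)$ be the class of densities on $[0,\infty)$ whose $(r-1)$st derivative is Lipschitz with constant $L$.

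Consider deterministic methods that choose points $z_j\in\ell$ and integers $n_j$, possibly adaptively, and read the exact values $\mathcal L^{(k)}(z_j)$ for $0\le k<n_j$. The *cost* is the number of real numbers read, so that a value at a non-real point counts twice. Let $E_M(x)$ be the infimum, over methods of cost at most $M$, of the largest error in recovering $p(x)$ for $p\in\mathcal P_r(L)$.

**Theorem 2.6.** *For every $x>0$,*
$$E_M(x)\sim K_r\,L\Bigl(\frac xM\Bigr)^r\quad(M\to\infty),\qquad K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}} .$$
*The constant is approached arbitrarily closely by linear methods that use only the point $g(M/x)$. These methods also converge to $p(x)$ for every bounded density that is continuous at $x$.*

Here $K_r$ is the Favard constant, with $K_1=\pi/2$ and $K_2=\pi^2/8$. The derivatives up to order $N$ at one point cost at most $2N+2$. With these data, the rates $N^{-1/2}$ and $N^{-1}$ of [1] can therefore be improved to $N^{-1}$ and $N^{-2}$, and no further.

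## 3 Application to Lévy mixtures

Let $Y$ be a symmetric Lévy process with $\mathbb Ee^{iuY_t}=e^{-t\psi(u)}$. Let $V$ be an independent random time with density $p$, and let $\mu\ne0$. The variable $X=\mu V+Y_V$ satisfies
$$\mathbb Ee^{iuX}=\mathcal L(\psi(u)-i\mu u).$$
When $Y$ is a Brownian motion, this is the normal variance-mean mixture of [1].

Assume that $\psi(u)/u$ is nondecreasing for large $u$ and tends to infinity. For large $y$ the curve is then given by $c(\psi(u))=-\mu u$, and $c(y)=o(y)$. Small values of $y$ play no role in the limit, so we extend $c$ continuously in any way.

**Corollary 3.1.** *Under these assumptions the following hold.*

(i) *Formula (1.1) converges at every $x>0$ for every continuous mixing density if and only if $Y$ has a nonzero Brownian component.*

(ii) *It converges locally uniformly for some compactly supported mixing density if and only if $\int^\infty du/\psi(u)<\infty$, that is, if and only if $Y$ has local times.*

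(iii) *If $\psi(u)\sim u^\alpha$ with $1<\alpha<2$, then Theorem 2.4 applies with*
$$\nu=2-\alpha,\qquad\kappa=\frac1{2(\alpha-1)}\Bigl(\frac{2|\mu|(\alpha-1)}{\alpha}\Bigr)^{\alpha}.$$

The estimator in [1] has expectation $p_N(x)$. Any estimator with this property has root mean square error at least $|p_N(x)-p(x)|$, whatever the sample size. So for the pure jump processes covered here, that construction cannot give a vanishing error for all continuous mixing densities as $N\to\infty$.

## 4 Proofs

We abbreviate $z=g(y)$, $c=c(y)$, $\theta=\theta(y)$ and $x=N/y$. Constants $C$ may change from line to line.

### 4.1 Proofs of Propositions 2.1 and 2.2

From $N!\ge(N/e)^N$ and $\log t\le2(\sqrt t-1)$ we get
$$|k_N(s,z)|=|z|(1+\theta^2)^{N/2}\,\frac{(ys)^Ne^{-ys}}{N!}\le|z|\,e^{N\theta^2/2}\,e^{-y(\sqrt x-\sqrt s)^2}. \tag{4.1}$$
On the set $|x-s|\ge\delta$, $\min(x,s)\le b$, we have $(\sqrt x-\sqrt s)^2\ge2\beta(1+x+s)$ for some $\beta>0$. Since $\theta\to0$, Proposition 2.1 follows.

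For Proposition 2.2 we may therefore replace $p$ by $f$. Fourier inversion gives
$$S_Nf(z)=\frac1{2\pi}\int\hat f(\xi)\Bigl(\frac z{z-i\xi}\Bigr)^{N+1}d\xi .$$
The multiplier tends to $e^{i\xi x}$, uniformly for bounded $\xi$ and for $x$ near $a$. Moreover,
$$\log\Bigl|\frac z{z-i\xi}\Bigr|^{N+1}=\frac{N+1}2\log\Bigl(1+\frac{2c\xi-\xi^2}{y^2+(c-\xi)^2}\Bigr)\le\frac{N+1}y\,\Omega(\xi)\le b\,\Omega(\xi)$$
for large $N$ and $x$ near $a$. Dominated convergence completes the proof. ∎

### 4.2 Proof of Theorem 2.3

*Sufficiency.* Under (a), $D_N$ is bounded for fixed $x$. The function $|k_N|/D_N$ is the density of a gamma variable $G$ with $\mathbb E(G-x)^2=(N+2)x^2/N^2$. Hence
$$|p_N(x)-p(x)|\le D_N\,\mathbb E|p(G)-p(x)| .$$
This gives (c). After localization by Proposition 2.1, it also gives (b).

Suppose that $c(y)=O(\sqrt{y\log y})$. In the definition of $\Omega(\xi)$, use the bound $c^2/(2y)$ for $y\le\xi^4$ and the bound $\theta|\xi|$ for $y>\xi^4$. This shows that $\Omega(\xi)\le C\log(2+|\xi|)$. Proposition 2.2 then applies to a smooth cutoff of any $C^\infty$ density.

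*Necessity.* Put $\lambda(y)=c^2/y$ in case (i), and $\lambda(y)=c^2/(y\log y)$ in case (ii). Assume that $\limsup_{y\to\infty}\lambda(y)=\infty$.

We first use the category argument of Croft and Kingman [10]. For each $k\ge2$, the set of $x>0$ such that $N/x>k$ and $\lambda(N/x)>k$ for some $N$ is open. It is dense, because for $0<x_1<x_2$ the intervals $(N/x_2,N/x_1)$ cover a half-line. By Baire's theorem we can fix $x$ such that $\lambda(N/x)\to\infty$ along a subsequence.

Let $\chi$ be smooth, supported in $J=[x/2,2x]$ and equal to one near $x$. Put
$$h_N(s)=\chi(s)\cos\bigl(cs-(N+1)\arg z\bigr).$$
The functional $f\mapsto S_Nf(z)$ sends $e^{ics}$ to $(z/y)^{N+1}$, and it sends $e^{-ics}$ to a number of modulus at most one. By Proposition 2.1, for large $N$,
$$\operatorname{Re}S_Nh_N(z)\ge\tfrac12D_N-1,\qquad D_N\ge e^{xc^2/(4y)},\qquad\|h_N\|_{C^k}\le C_k(1+|c|)^k .$$

In case (i), along the subsequence, $D_N\to\infty$ and
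$$\frac{\sqrt N\,D_N}{1+|c|}\ge \frac{e^{x\lambda/4}}{C\sqrt\lambda}\to\infty .$$
In case (ii), $D_N$ grows faster than every power of $y$.

Apply the Banach-Steinhaus theorem in the spaces of real $C^0$, $C^1$ and $C^\infty$ functions supported in $J$. In the first and third spaces it yields an $f$ for which $\operatorname{Re}S_Nf(z)$ is unbounded. In the second it yields an $f$ for which $\sqrt N(\operatorname{Re}S_Nf(z)-f(x))$ is unbounded.

Finally, $f$ is the difference of two positive multiples of compactly supported densities of the same smoothness. One of these densities is the required counterexample. ∎

### 4.3 A generating function

The divergence statements in Theorems 2.4 and 2.5 start from the same identity. Suppose that $p$ is real, $\|p\|_1\le1$, and $\operatorname{Re}p_N$ is bounded near $a$. Take $\delta\in(0,a/4)$ so small that the bound holds on $[a-2\delta,a+2\delta]$. Let $f=p\,\mathbf 1_{[a-2\delta,a+2\delta]}$, and let $\mathcal L_f$ be its Laplace transform, which is entire.

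We now fix a large $y$ and let $N$ vary, so that $x=N/y$ runs through a lattice. Put $t_N=\operatorname{Re}S_Nf(z)$. Replacing $z$ by $\bar z$ does not change $t_N$, so we may assume that $c=\theta y\ge0$. The hypothesis, Proposition 2.1 and (4.1) give
$$|t_N|\le C\qquad\text{if }|x-a|\le\delta, \tag{4.2}$$
$$|t_N|\le e^{-\beta(y+N)}\qquad\text{if }\operatorname{dist}(x,\operatorname{supp}f)\ge\delta_1, \tag{4.3}$$
$$|t_N|\le|z|e^{N\theta^2/2}\qquad\text{for all }N. \tag{4.4}$$
Here $\delta_1>0$ is any fixed number, and $\beta>0$ depends on it.

Summing the exponential series gives $\sum_NS_Nf(z)w^N=z\mathcal L_f(z(1-w))$. Adding the same identity for $\bar z$, we obtain
$$z\,\mathcal L_f(\zeta)+\bar z\,\mathcal L_f(\zeta\bar z/z)=2\sum_{N\ge0}t_Nw^N,\qquad w=1-\zeta/z . \tag{4.5}$$
The second term on the left will be controlled through
$$\operatorname{Re}(\zeta\bar z/z)=\frac{(1-\theta^2)\operatorname{Re}\zeta+2\theta\operatorname{Im}\zeta}{1+\theta^2}. \tag{4.6}$$

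### 4.4 Proof of Theorem 2.4

For $\xi>0$, the function $y\mapsto(Ay^\rho\xi-\xi^2/2)/y$ has maximum $\kappa\xi^\nu$, attained at
$$2A(1-\rho)y^\rho=\xi. \tag{4.7}$$
When $|\xi|$ is large, only large $y$ contribute to $\Omega(\xi)$. Hence $\Omega(\xi)\sim\kappa|\xi|^\nu$, and the first assertion follows from Proposition 2.2.

For the second, assume the setting of Section 4.3. Put $\nu'=\nu^{1/3}$. By the Paley-Wiener theorem for Gevrey functions [14, §1.6], there is a real $\chi$, supported in $[a-\delta/2,a+\delta/2]$ and equal to one near $a$, such that $H(\omega)=\int\chi(s)e^{\omega s}ds$ satisfies
$$|H(\omega)|\le C\exp\bigl(a\operatorname{Re}\omega+\tfrac\delta2|\operatorname{Re}\omega|-|\omega|^{\nu'}\bigr).$$

Let $\xi\to+\infty$, choose $y$ by (4.7), and put $m=\xi^\nu$ and $R=\xi^{\nu'}$. Then
$$c^2/y\asymp m,\qquad\log y=o(m),\qquad m=o(R^{\nu'}),\qquad R=o(\xi).$$
Up to an error that is $O(e^{-Km})$ for every $K$,
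$$\widehat{\chi p}(\xi)=\frac1{2\pi i}\int_{-iR}^{iR}\mathcal L_f(i\xi+\omega)H(\omega)\,d\omega .$$

Insert (4.5) with $\zeta=i\xi+\omega$. For fixed $\Lambda$, on the rectangle $|\operatorname{Re}\omega|\le\Lambda m$, $|\operatorname{Im}\omega|\le R$, we have
$$y\log|w|=\frac y2\log\frac{(y-\operatorname{Re}\omega)^2+(c-\xi-\operatorname{Im}\omega)^2}{y^2+c^2}=-\operatorname{Re}\omega-\kappa m+o(m).$$
Powers of $y$ are $e^{o(m)}$. We estimate four groups of terms.

1. Since $\operatorname{supp}f\subset[a/2,\infty)$ and $\theta\xi\ge\kappa m+o(m)$, equation (4.6) shows that $\mathcal L_f(\zeta\bar z/z)$ contributes at most $e^{-a\kappa m+o(m)}$.
2. By (4.2), the terms with $|x-a|\le\delta$ contribute at most $e^{-(a-\delta)\kappa m+o(m)}$.
3. By (4.3), the terms with $x\ge2a$ contribute $O(e^{-\beta y/2})$.
4. For the remaining terms, (4.4) gives $|t_N|\le e^{C_0m}$, with $C_0$ independent of $\Lambda$. Move the segment of integration to $\operatorname{Re}\omega=\Lambda m\operatorname{sign}(x-a)$. There $|w^NH(\omega)|\le e^{-\delta\Lambda m/2+o(m)}$. On the two horizontal sides the integrand is at most $e^{O(m)-R^{\nu'}}$. For large $\Lambda$, these terms contribute $O(e^{-a\kappa m})$.

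Hence $|\widehat{\chi p}(\xi)|\le\exp(-(a-\delta)\kappa|\xi|^\nu(1+o(1)))$. This holds for both signs of $\xi$, because $\chi p$ is real. Since $\delta$ can be taken arbitrarily small, $\tau_\nu(p,a)\ge\kappa a$. ∎

### 4.5 Proof of Theorem 2.5(i)

Let $J$ be the given interval and take $b>\max J$. For large $\xi$, the inequality $|c(y)|>\xi/2$ forces $y\ge\xi$. Therefore $\Omega(\xi)\le\xi\theta^*(\xi)$.

We follow Ingham [9]. Put $\varepsilon(\xi)=b\theta^*(\xi)+\xi^{-1/2}$ and $a_j=e\,\varepsilon(j)/j$. The function $\varepsilon$ decreases to zero, and $\sum a_j<\infty$ because $I(c)<\infty$.

Let $p$ be the density of the midpoint of $J$ plus $\sum_{j\ge j_0}a_jU_j$, where the $U_j$ are independent and uniform on $[-1,1]$. For large $j_0$ it is supported in $J$. If $\xi$ is large and $j\le\xi\varepsilon(\xi)$, then $a_j\xi\ge e$. Consequently
$$|\hat p(\xi)|=\prod_{j\ge j_0}\Bigl|\frac{\sin a_j\xi}{a_j\xi}\Bigr|\le e^{j_0-\xi\varepsilon(\xi)}\le e^{j_0-b\Omega(\xi)-\sqrt\xi}.$$
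So $p$ is smooth, and Proposition 2.2 applies at every point of $J$. At points outside $J$ it applies with $f=0$. ∎

### 4.6 Proof of Theorem 2.5(ii)

We need the following variant of Beurling's minimum principle [5].

**Lemma 4.1.** *Let $F$ be the Laplace transform of $h\in L^1(0,\infty)$, where $\|h\|_1\le1$ and $0\in\operatorname{supp}h$. Let $\beta>0$. Suppose that for each $j$ in a set $\mathcal J\subset\mathbb N$ there is $\eta_j\in(0,2^j]$ with*
$$|F(\eta_j+i\xi)|\le e^{-\beta\eta_j},\qquad2^j\le\xi\le2^{j+1}.$$
*Then $\sum_{j\in\mathcal J}2^{-j}\eta_j<\infty$.*

*Proof.* The canonical factorization of bounded analytic functions [7, Ch. 11] gives
$$-\log|F(\zeta)|=a_0\operatorname{Re}\zeta+\int\Gamma(\zeta,\omega)\,d\pi(\omega),\qquad\Gamma(\zeta,\omega)=\frac1{2\operatorname{Re}\omega}\log\Bigl(1+\frac{4\operatorname{Re}\zeta\operatorname{Re}\omega}{|\zeta-\omega|^2}\Bigr).$$
Here $a_0\ge0$, and $\pi$ is a positive measure on the closed right half-plane with $\int(1+|\omega|^2)^{-1}d\pi<\infty$. For $\operatorname{Re}\omega=0$, the kernel $\Gamma$ is defined by continuity.

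If $a_0>0$, the Paley-Wiener theorem would give $h=0$ on $(0,a_0)$. Thus $a_0=0$. The kernel satisfies
$$\Gamma(\zeta,\omega)\le\frac{2\operatorname{Re}\zeta}{|\zeta-\omega|^2},\qquad\int_{\mathbb R}\Gamma(\eta+i\xi,\omega)\,d\xi\le2\pi .$$

Let $Z_j=\{2^{j-1}\le|\omega|\le2^{j+3}\}$. On the $j$th segment, the part of the measure outside $Z_j$ contributes at most
$$C\eta_j\int\frac{d\pi(\omega)}{4^j+|\omega|^2}=o(\eta_j).$$
Integrating over the segment, we find that $\beta\eta_j2^j\le C\pi(Z_j)$ for large $j\in\mathcal J$. The lemma follows because $\sum4^{-j}\pi(Z_j)<\infty$. ∎

Assume now that $I(c)=\infty$ and that $\operatorname{Re}p_N$ is bounded near an edge point $a$. Normalize $p$ and use the setting of Section 4.3. For small $\delta$ there is a sign $\sigma=\pm1$ such that $f$ is supported in $\{0\le\sigma(s-a)\le2\delta\}$, and $a\in\operatorname{supp}f$. Put
$$F(\zeta)=e^{a\zeta}\mathcal L_f(\zeta).$$
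Then $F(\sigma\zeta)$ is the Laplace transform of $s\mapsto f(a+\sigma s)$. We show that each suitable point of the curve makes $F$ small over a long range of frequencies, and that together these points contradict Lemma 4.1.

**Step 1: choice of points on the curve.** Let $\theta_l$ be the maximum of $\theta(y)$ over $2^l\le\log y\le2^{l+1}$, attained at $y_l$. Then
$$\int_e^\infty\theta^*(y)\frac{dy}y\le\sum_{k\ge0}2^k\sum_{l\ge k}\theta_l\le2\sum_l2^l\theta_l ,$$
so the last series diverges. Keep either the even or the odd indices, so that it still diverges. Then discard the indices with $\theta_l<y_l^{-1/8}$, whose contribution is finite. After relabelling,
$$y_{l+1}\ge y_l^2,\qquad\theta_l\ge y_l^{-1/8},\qquad\sum_l\theta_l\log y_l=\infty. \tag{4.8}$$

**Step 2: the estimate supplied by one point.** Let $y=y_l$ and $\theta=\theta_l$. Put $\Lambda=32a/\delta$, and let $\delta_0>0$ be a constant fixed below. Consider $\zeta=\eta+i\xi$ with
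$$y\max\bigl(y^{-1/2},e^{-\delta_0/\theta}\bigr)\le\xi\le y\theta^2,\qquad m=\theta\xi,\qquad\eta=\sigma\lambda m,\qquad\Lambda/2\le\lambda\le\Lambda. \tag{4.9}$$
We claim that, for large $l$,
$$|F(\zeta)|\le Ce^{-am/2}. \tag{4.10}$$

All $o$-terms below are uniform in (4.9) as $l\to\infty$. Note that $y^{3/8}\le m=o(y)$ and $\lambda\ge64$. For $w=1-\zeta/z$ we have
$$\operatorname{Re}\frac\zeta z=\frac{\eta+m}{y(1+\theta^2)},\qquad\Bigl|\frac\zeta z\Bigr|^2\le\frac{2\theta m}y .$$
It follows that
$$y\log|w|=-\eta-m+o(m),\qquad|\arg w|\le2\xi/y,$$
and hence
$$e^{a\eta}|w|^N=\exp\bigl(-\sigma(x-a)\lambda m-xm(1+o(1))\bigr). \tag{4.11}$$

Write $|z|^{-1}\sum t_Nw^N=P(w)+Q(w)$, where $P$ collects the terms with $\sigma(x-a)\le\delta$. By (4.5),
$$|F(\zeta)|\le e^{a\eta}\bigl(|\mathcal L_f(\zeta\bar z/z)|+2|P(w)|+2|Q(w)|\bigr).$$

*The rotated term.* By (4.6), $\operatorname{Re}(\zeta\bar z/z)=\eta+2m+o(m)$, which has sign $\sigma$. The position of $\operatorname{supp}f$ gives
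$$e^{a\eta}|\mathcal L_f(\zeta\bar z/z)|\le e^{-2am+o(m)}.$$

*The term $P$.* Put $\delta_1=a/(8\Lambda)$. If $-\delta_1\le\sigma(x-a)\le\delta$, then $x\ge3a/4$, and (4.11) is at most $e^{-am/2}$. There are $O(y)$ such terms, and (4.2) applies to them.

If $\sigma(x-a)<-\delta_1$, then (4.3) applies, while (4.11) is at most $e^{o(y+N)}$. Altogether, $e^{a\eta}|P(w)|\le Ce^{-am/2}$. The same two bounds on $t_N$ show that $|P|\le C$ on the unit circle.

*The term $Q$.* For $|t|\le\pi$, the real parts of $z(1-e^{it})$ and $\bar z(1-e^{it})$ are $y(1-\cos t)\pm c\sin t$. They are at least $-c|t|$, and they are nonnegative when $|t|\ge2\theta$. Since $\operatorname{supp}f\subset(0,2a)$, identity (4.5) and the bound on $P$ give
$$\log|Q(e^{it})|\le C+2ac|t|\,\mathbf 1_{\{|t|\le2\theta\}}. \tag{4.12}$$

Let $N_1$ be the index occurring in $Q$ that is closest to $ay$. If $\sigma=1$, then $w^{-N_1}Q(w)$ is entire, and our point satisfies $|w|<1$. If $\sigma=-1$, it is a polynomial in $1/w$, and our point satisfies $|w|>1$. In either case $\log|w^{-N_1}Q(w)|$ is at most the Poisson integral of the right side of (4.12).

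Put $h=\bigl|\log|w|\bigr|$ and $t_0=\arg w$. Then $m/y\le h\le2\lambda m/y$ and $|t_0|\le\theta$. On $|t|\le2\theta$ the Poisson kernel is at most $C_1h/(h^2+(t-t_0)^2)$, with an absolute constant $C_1$. Using $|t|\le|t_0|+|t-t_0|$ and $\theta/h\le y/\xi$, we obtain
$$\begin{aligned}\log|w^{-N_1}Q(w)|&\le C+2ac\bigl(|t_0|+C_1h\log(1+9\theta^2/h^2)\bigr)\\&\le C+4am+12C_1a\lambda m\,\theta\log(y/\xi).\end{aligned}$$

Choose $\delta_0=\delta/(48C_1a)$. By (4.9), $\theta\log(y/\xi)\le\delta_0$, so the last two terms are each at most $\delta\lambda m/4$. By (4.11), $e^{a\eta}|w|^{N_1}\le e^{-\delta\lambda m}$. Thus
$$e^{a\eta}|Q(w)|\le Ce^{-\delta\lambda m/2}\le Ce^{-8am},$$
which proves (4.10).

**Step 3: summation over the points.** By (4.8), the ranges of $\xi$ in (4.9) are disjoint for different large $l$. The $l$th range has logarithmic length
$$\min\bigl(\tfrac12\log y_l,\ \delta_0/\theta_l\bigr)-2\log(1/\theta_l)\ \ge\ \tfrac12\min\bigl(\tfrac12\log y_l,\ \delta_0/\theta_l\bigr),$$
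which tends to infinity. If this range contains $n_l$ intervals $[2^j,2^{j+1}]$, then
$$\sum_l\theta_ln_l\ge C^{-1}\sum_l\min(\theta_l\log y_l,\delta_0)=\infty ,$$
where both sums run over large $l$.

For each such interval put $\eta_j=\Lambda\theta_l2^j$. The points $\sigma\eta_j+i\xi$ with $2^j\le\xi\le2^{j+1}$ satisfy (4.9). Since $m\to\infty$, estimate (4.10) gives
$$|F(\sigma\eta_j+i\xi)|\le e^{-a\eta_j/(4\Lambda)}$$
for large $l$. As $f$ is real, the sign of $\xi$ is immaterial. Lemma 4.1, applied to $F(\sigma\zeta)$, now yields
$$\Lambda\sum_l\theta_ln_l=\sum_j2^{-j}\eta_j<\infty,$$
a contradiction. ∎

### 4.7 Proof of Theorem 2.6

We use the Bohr-Favard inequality [8]: if $F$ and $F^{(r)}$ are bounded on $\mathbb R$ and the spectrum of $F$ avoids $(-1,1)$, then $\|F\|_\infty\le K_r\|F^{(r)}\|_\infty$. Equality holds for the Euler spline, the periodic $r$-fold primitive of $\operatorname{sign}\sin s$ with mean zero.

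**A phase estimate.** Fix $x$ and put $T=M/x$. Take at most $M+1$ nodes $\omega_j$ in the open right half-plane, listed with multiplicity and invariant under conjugation. Let $U$ be the unitary operator on $L^2(\mathbb R)$ with Fourier multiplier
$$\prod_j\frac{i\xi-\omega_j}{i\xi+\bar\omega_j}=e^{-i\vartheta(\xi)},\qquad\vartheta'(\xi)=2\sum_j\operatorname{Re}\frac1{\omega_j-i\xi}.$$
It preserves real functions. By the Paley-Wiener theorem, it maps $L^2(0,\infty)$ onto the subspace of functions whose Laplace transforms vanish at the nodes, with multiplicity.

For $\hat\varphi\in C_c^\infty(\mathbb R)$ and $\varphi_T(s)=\varphi(T(s-x))$,
$$U^{-1}\varphi_T(s)=\frac1{2\pi}\int\hat\varphi(v)e^{iT\Theta(v)}dv,\qquad\Theta'(v)=s-x+\vartheta'(Tv).$$
Suppose that $|\omega_j-iTv|\ge T/2$ for all $j$ and all $v\in\operatorname{supp}\hat\varphi$. Then every higher derivative of $\Theta$ is bounded on this support, uniformly in $M$ and in the nodes.

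Suppose also that $|\Theta'|\ge C^{-1}(1+|s|)$ there, for all $s$ in some half-line. Repeated integration by parts then shows that every Sobolev norm of $U^{-1}\varphi_T$ on that half-line is $O(T^{-k})$ for every $k$. We call such a function *negligible* on the half-line.

**Upper bound.** Let $\chi\in C_c^\infty(-1,1)$ be even and equal to one near zero. Define the rapidly decreasing integrable function $G$ by $\hat G=(1-\chi)(i\xi)^{-r}$.

By the Hahn-Banach theorem, the $L^1$ distance from $G$ to the real functions $h$ with $\hat h\in C_c^\infty(-1,1)$ equals $\sup(G*u)(0)$. The supremum is over real $u$ with $|u|\le1$ and spectrum outside $(-1,1)$. For such $u$ we have $(G*u)^{(r)}=u$, so this distance is at most $K_r$.

Choose $h$ with $\|G-h\|_1\le K_r+\varepsilon$, and put $\hat W=\chi+(i\xi)^r\hat h$. Then $F-W*F=(G-h)*F^{(r)}$ whenever $F^{(r)}$ is bounded. Let $\varphi(s)=W(-s)$.

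The derivatives of order below $r$ are uniformly bounded on $\mathcal P_r(L)$. Extending $p$ to the negative axis by its Taylor polynomial at zero, we get, uniformly on this class,
$$\Bigl|p(x)-T\int_0^\infty\varphi_T\,p\,ds\Bigr|\le(K_r+\varepsilon+o(1))LT^{-r}. \tag{4.13}$$

Let $z=g(T)$. If $z$ is real, take it as a node $M$ times. Otherwise take $z$ and $\bar z$, each $\lfloor M/2\rfloor$ times. Let $\Pi$ be the orthogonal projection of $L^2(0,\infty)$ onto the span of the corresponding functions $s^ke^{-zs}$ and $s^ke^{-\bar zs}$. Then $\Pi p$ is a linear function of data of cost at most $M$. Our method is
$$\tilde p_M(x)=T\int_0^\infty\varphi_T\,\Pi p\,ds .$$

Since $c(T)=o(T)$, we have $\vartheta'(Tv)\to2x/(1+v^2)$ uniformly on $\operatorname{supp}\hat\varphi\subset(-1,1)$. This limit exceeds $x$, so $U^{-1}\varphi_T$ is negligible on $(0,\infty)$.

Now $p-\Pi p=Uq$ with $q\in L^2(0,\infty)$ and $\|q\|_2\le\|p\|_2$. Therefore
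$$T\int_0^\infty\varphi_T\,(p-\Pi p)\,ds=T\langle q,U^{-1}\varphi_T\rangle=O(T^{-k})\|p\|_2$$
for every $k$. Together with (4.13), this proves the upper bound. As $\int\varphi=1$, it also proves convergence at continuity points of bounded densities.

**Lower bound.** Given $\varepsilon>0$, there is a real $\varphi$ with
$$\hat\varphi\in C_c^\infty(\{|v|>1\}),\qquad\|\varphi^{(r)}\|_\infty<1,\qquad\varphi(0)>K_r-\varepsilon .$$
To obtain it, take a Fejér mean of a translate of the Euler spline. Multiply it by a slowly varying Schwartz function with small compact spectrum, and rescale argument and amplitude by factors close to one.

Let $p_0(s)=\delta e^{-\delta s}$, where $0<\delta<1$ and $\delta^{r+1}<L(1-\|\varphi^{(r)}\|_\infty)$. Run any method of cost at most $M$ on $p_0$. List the points it uses with their multiplicities, and add the conjugates of the non-real points and the point $0$. Shift all these points by $1$ to obtain the nodes.

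Each node $\omega$ has the form $y+1\pm ic(y)$ or equals $1$. Since $c$ is continuous and $c(y)=o(y)$, uniformly in the nodes and in $|\xi|\ge T$ we have
$$|\omega-i\xi|\ge(1-o(1))\,|\operatorname{Re}\omega-i\xi|,\qquad2\operatorname{Re}\frac1{\omega-i\xi}\le\frac{1+o(1)}{|\xi|}.$$
Hence, for large $M$, $\vartheta'(Tv)\le x-2\varepsilon_1$ on $\operatorname{supp}\hat\varphi$, where $\varepsilon_1>0$ does not depend on the method. So $U^{-1}\varphi_T$ is negligible on $(-\infty,\varepsilon_1)$.

Let $\chi_1$ be smooth, zero on $(-\infty,0]$ and one on $[\varepsilon_1,\infty)$. Put
$$h=U(\chi_1U^{-1}\varphi_T),\qquad q(s)=LT^{-r}e^{x-s}h(s).$$
Then $h$ is real and supported in $[0,\infty)$. The Laplace transform of $q$ vanishes at $0$ and at all points used by the method, with multiplicity.

Since $U$ preserves Sobolev norms, $h-\varphi_T$ and its first $r$ derivatives are uniformly $O(1/T)$. It follows that, for $s\ge0$,
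$$|q(s)|\le CT^{-r}e^{-s},\qquad|q^{(r)}(s)|\le L\|\varphi^{(r)}\|_\infty+O(1/T),\qquad q(x)=LT^{-r}(\varphi(0)+o(1)).$$
For large $M$, both $p_0+q$ and $p_0-q$ belong to $\mathcal P_r(L)$. They produce the same data as $p_0$ at every stage of the method. On one of them the error is therefore at least $q(x)\ge(K_r-\varepsilon-o(1))LT^{-r}$. ∎

### 4.8 Proof of Corollary 3.1

(i) We have $c^2/y=\mu^2u^2/\psi(u)$, and $2\psi(u)/u^2$ tends to the variance of the Brownian component [4, Prop. I.2]. Apply Theorem 2.3.

(ii) The function $\theta=|\mu|u/\psi(u)$ is eventually nonincreasing, so $\theta^*=\theta$ for large $y$. From $\log y=\log u+\log|\mu|-\log\theta$ we get, for large $u_0$ and $y_0=\psi(u_0)$,
$$\int_{y_0}^\infty\theta(y)\frac{dy}y=|\mu|\int_{u_0}^\infty\frac{du}{\psi(u)}+\theta(y_0).$$
Now apply Theorem 2.5. By Hawkes' criterion [4, Thm. V.1], $Y$ has local times, in the sense of occupation densities, exactly when $\int du/(1+\psi(u))<\infty$.

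(iii) Here $|c(y)|\sim|\mu|y^{1/\alpha}$, so Theorem 2.4 applies with $A=|\mu|$ and $\rho=1/\alpha$. ∎
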